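# Limit sets of non-degenerate stochastic approximation algorithms with cooperative average: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1})$, where $F$ is a $C^1$ cooperative, irreducible and dissipative vector field on $\mathbb R^m$. Assume that the $U_n$ are bounded martingale differences, non-degenerate near the global attractor, and that the deterministic steps satisfy $\sum\gamma_n=\infty$ and $\sum\exp(-c/\gamma_n)<\infty$ for all $c>0$. We give an elementary proof that, almost surely, either $\|x_n\|\to\infty$ or the limit set of $\{x_n\}$ is a point or an ordered arc, consisting of equilibria that are not linearly unstable. Benaïm (2000) obtained this for $C^2$ fields under a gap condition on Lyapunov exponents, and conjectured that the condition is superfluous. Our proof compares two sample paths in the vector order. It uses no invariant manifolds and no ergodic theory, and it does not need the gap condition.

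AMS classification scheme numbers: 62L20, 37C65, 34C12

## 1. Introduction

This paper concerns the stochastic approximation algorithm

$$x_{n+1}-x_n=\gamma_{n+1}\big(F(x_n)+U_{n+1}\big),\qquad n\ge0, \tag{1}$$

in $\mathbb R^m$. The following two hypotheses are always in force.

**Hypothesis 1.1.** *The vector field $F:\mathbb R^m\to\mathbb R^m$ is of class $C^1$ and is cooperative, irreducible and dissipative.*

The first two properties say that every Jacobian matrix $DF(x)$ has non-negative off-diagonal entries and is irreducible. The third says that the flow $\Phi_t$ of $F$ is defined for all $t\ge0$, and that there is a closed ball $B$ into which $\Phi_t$ maps any given compact set once $t$ is large. A set $K$ is *invariant* if $\Phi_t(K)=K$ for all $t\ge0$. Every compact invariant set lies in the *global attractor* $\Lambda=\bigcap_{t\ge0}\Phi_t(B)$.

**Hypothesis 1.2.**

*(a) The steps $\gamma_n\ge0$ are deterministic, $\sum_n\gamma_n=\infty$, and $\sum_n\exp(-c/\gamma_n)<\infty$ for every $c>0$. In particular $\gamma_n\to0$.*

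*(b) There are a filtration $\{\mathcal F_n\}$ and a constant $\Gamma$ such that $x_0$ is $\mathcal F_0$-measurable, $U_n$ is $\mathcal F_n$-measurable, $E(U_{n+1}|\mathcal F_n)=0$ and $\|U_n\|\le\Gamma$.*

The main theorem of Benaïm (2000) states that, when the noise is non-degenerate, a sample path that does not tend to infinity almost surely approaches an ordered arc of equilibria, none of them linearly unstable. It assumes that $F$ is $C^2$ and that the two largest Lyapunov exponents satisfy a gap condition. Its proof rests on four substantial ingredients:

- the classification of chain transitive sets of strongly monotone flows (Hirsch 1999);
- the existence and $C^1$ smoothness of invariant hypersurfaces containing the unstable ones (Hirsch 1988, Tereščák 1996);
- ergodic criteria for normal repulsion and for $C^{1+\alpha}$ smoothness of these hypersurfaces (Benaïm 1997);
- a theorem of non-convergence to normally repelling sets (Benaïm 1999 and Tarrès 2000, after Pemantle 1990).

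The closest later work is that of Benaïm and Faure (2012). They remove the gap condition under an additional hypothesis on the rescaled fluctuations of the process. For (1), they verify this hypothesis when $\gamma_n=1/n$ and the conditional covariance of the noise is a continuous positive definite function of $x_n$; their noise may be unbounded. Their proof retains the classification, the $C^1$ hypersurfaces and their normal repulsion. Raimond and Tarrès (2023) give another treatment of the fourth ingredient, for square-summable steps and $C^{1+\alpha}$ fields with $\alpha>1/2$.

We prove Benaïm's theorem without any of the four ingredients. From the theory of monotone systems we take only the positivity of $D\Phi_t$. The other tools are textbook ones: the Perron–Frobenius theorem, the inequalities of Gronwall, Doob and Azuma, Lévy's zero–one law and, for analytic fields, the inverse function theorem. The gap condition served only to make a hypersurface smooth, so it disappears along with the hypersurface.

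Section 2 states the theorem and section 3 proves it.

## 2. Statement of the main result

We write $x\ge y$ if $x^i\ge y^i$ for every coordinate $i$, and $x\gg y$ if all these inequalities are strict. Let $\mathcal E=F^{-1}(0)$. For $p\in\mathcal E$, let $\lambda_1(p)$ be the largest real part of an eigenvalue of $DF(p)$. The set of *linearly unstable* equilibria is $\mathcal E_{lu}=\{p\in\mathcal E:\lambda_1(p)>0\}$.

An *ordered arc* is the image of a compact interval under a $C^1$ map $h$ with $h'\gg0$. A single point counts as a *degenerate* ordered arc. The set of limit points of $\{x_n\}$ is denoted by $L(\{x_n\})$.

We call (1) *non-degenerate at $\Lambda$* if there are an open set $\mathcal N\supset\Lambda$ and $b>0$ such that, for all $n$ and all $u\in\mathbb R^m$,

$$E\big(\langle U_{n+1},u\rangle^2\,\big|\,\mathcal F_n\big)\ge b^2\|u\|^2\quad\text{on }\{x_n\in\mathcal N\}. \tag{2}$$

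**Theorem 2.1.** *Assume hypotheses 1.1 and 1.2, and let (1) be non-degenerate at $\Lambda$. Then, almost surely, either $\|x_n\|\to\infty$ or $L(\{x_n\})$ is a possibly degenerate ordered arc contained in $\mathcal E\setminus\mathcal E_{lu}$. If $F$ is real analytic then, almost surely, either $\|x_n\|\to\infty$ or $x_n$ converges to a point of $\mathcal E\setminus\mathcal E_{lu}$.*

**Remark 2.2.** Benaïm (2000) defines non-degeneracy by $E(\langle U_{n+1},u\rangle^+|\mathcal F_n)\ge b$ on $\{x_n\in\mathcal N\}$ for unit vectors $u$. This implies (2) by Jensen's inequality. Theorem 2.1 therefore contains theorem 2.1 of that paper. It also proves conjecture 2.3 there, which asks for the same conclusion without the gap condition.

## 3. Proof of the result

The argument is organized around the function

$$\rho(x)=\max\{0,\ \min_i x^i\}.$$

Thus $\rho(x-y)$ measures how far $x$ lies above $y$. We show that a limit set either is an arc of the required kind or has a neighbourhood in which the flow doubles $\rho(x-y)$ in a fixed time (proposition 3.4). If two sample paths stay in such a neighbourhood for ever, neither can get appreciably above the other. A variance computation shows that this is incompatible with non-degenerate noise (proposition 3.6).

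### Background and preliminary results

Put $\mathbf 1=(1,\dots,1)$, $\sigma(x)=\sum_ix^i$ and $|x|=\max_i|x^i|$. Distances are measured in the norm $|\cdot|$, for which $\rho$ is 1-Lipschitz. We write $\min x$ and $\max x$ for the extreme coordinates of $x$, and $\operatorname{osc}x=\max x-\min x$. For $w\gg0$, the quotient $x/w$ is taken coordinate by coordinate.

We use two classical consequences of hypothesis 1.1.

- For $t>0$ all entries of $D\Phi_t(x)$ are positive (Hirsch 1985; Smith 1995, chapter 4). Integrating along a segment shows that $x\ge y$, $x\ne y$ implies $\Phi_t(x)\gg\Phi_t(y)$.
- (Perron–Frobenius.) For $p\in\mathcal E$, the number $\lambda_1(p)$ is a simple eigenvalue of $DF(p)$ with left and right eigenvectors $\gg0$, and no other eigenvalue has a non-negative eigenvector. Let $v(p)$ be the right eigenvector with $\sigma(v(p))=1$. Both $\lambda_1$ and $v$ are continuous on $\mathcal E$.

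The next three lemmas are standard; we include their short proofs. Put $\tau_n=\gamma_1+\dots+\gamma_n$ and, for $n\le k$,

$$\delta(n,k)=\max_{n\le l\le k}\Big|\sum_{i=n+1}^l\gamma_iU_i\Big|+\sum_{i=n+1}^k\gamma_i^2 .$$

**Lemma 3.1.** *For every bounded set $D$ and $t>0$ there is a constant $C$ such that, if $z\in D$, $n\le k$ and $\tau_k-\tau_n\le t$, then*

$$\min\{1,\ |x_k-\Phi_{\tau_k-\tau_n}(z)|\}\le C\big(|x_n-z|+\delta(n,k)\big).$$

**Proof.** The forward orbit of $D$ is bounded, so $F$ is bounded and Lipschitz within distance 1 of it. With $z_l=\Phi_{\tau_l-\tau_n}(z)$ and $y_l=x_l-z_l$ we have

$$y_{l+1}=y_l+\gamma_{l+1}\big(F(x_l)-F(z_l)\big)+\gamma_{l+1}U_{l+1}+O(\gamma_{l+1}^2). \tag{3}$$

Sum (3) and apply the discrete Gronwall inequality. This gives $|y_l|\le C(|y_n|+\delta(n,k))$ for $l\le k$, up to and including the first $l$ with $|y_l|>1$. If there is such an $l$, the right-hand side exceeds 1. In either case the lemma follows. □

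Call a non-empty compact invariant set $L$ *attractor-free* if it has the following property:

**(T)** If $V\subset L$ is non-empty and compact, and some $\Phi_t$ with $t>0$ maps $V$ into its interior relative to $L$, then $V=L$.

Such a set is connected, because a relatively open and closed subset is mapped into itself by the flow. The next lemma is the limit set theorem of Benaïm (1996, 1999).

**Lemma 3.2.** *Almost surely, either $\|x_n\|\to\infty$, or $\{x_n\}$ is bounded and $L=L(\{x_n\})$ is attractor-free.*

**Proof.** Group the indices $i$ according to the value $j$ of $\lfloor\tau_i\rfloor$, and let $g_j$ be the largest step in group $j$. For large $j$, the sum of the $\gamma_i^2$ over the group is at most $2g_j$. By Azuma's maximal inequality, the probability that some partial sum of the $\gamma_iU_i$ over the group has norm above $\varepsilon$ is at most $2m\exp(-\varepsilon^2/(4\Gamma^2g_j))$. This is summable in $j$. By the Borel–Cantelli lemma and lemma 3.1, almost surely, for every bounded $D$ and every $t$,

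$$x_k-\Phi_{\tau_k-\tau_n}(x_n)\to0\quad\text{as }n\to\infty\text{ with }x_n\in D,\ k\ge n,\ \tau_k-\tau_n\le t. \tag{4}$$

Fix a path that satisfies (4) and does not tend to infinity.

We use the following observation twice. Let $D$ be visited infinitely often and let $S\ge1$. Suppose that, for large $n$, $x_n\in D$ implies $x_k\in D$ whenever $S\le\tau_k-\tau_n\le3S$. Then $x_k\in D$ for all large $k$, since we can restart repeatedly from an index with $S\le\tau_k-\tau_n\le2S$.

First let $D$ be a ball that is visited infinitely often and contains $B$ in its interior. The observation applies by dissipativity and (4), so the path is bounded. Passing to the limit in (4) along subsequences with $\tau_k-\tau_n\to t$ gives both $\Phi_t(L)\subset L$ and $L\subset\Phi_t(L)$.

Now let $V$ and $t$ be as in (T). The inclusion $\Phi_u(V)\subset V$ holds for $u$ in an interval around $t$, and hence, by composition, for all large $u$. So there is $S\ge1$ with $\Phi_u(V)\subset\Phi_t(V)$ for all $u\ge S$. Choose a compact neighbourhood $D$ of $\Phi_t(V)$ in $\mathbb R^m$ with $D\cap L\subset V$. It is visited infinitely often, and the distance to $V$ tends to zero along these visits. By (4) the observation applies again. Thus $L\subset D$, and $L=V$. □

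The third lemma is a form of the contraction property of positive matrices (Birkhoff 1957, Hopf 1963), proved here by Doeblin's argument.

**Lemma 3.3.** *For every bounded set $D$ there is $\theta\in[\frac12,1)$ with the following property. If $A=D\Phi_t(z)$ with $z\in D$ and $t\ge0$, then for all $u\in\mathbb R^m$ and $w\gg0$,*

$$|Au/Aw|\le|u/w|,\qquad\operatorname{osc}(Au/Aw)\le\theta^{\lfloor t\rfloor}\operatorname{osc}(u/w).$$

**Proof.** We have $Au/Aw=Q(u/w)$, where $Q_{ij}=A_{ij}w^j/(Aw)^i$. The matrix $Q$ is stochastic, so it increases neither the norm nor the oscillation. On the forward orbit of $D$, the entries of $D\Phi_1$ lie in some interval $[a,a']$ with $a>0$. For $t=1$ this gives $Q_{ij}\ge(a/a')\,w^j/\sigma(w)$. The rows of $Q$ then have a common part of mass $a/a'$, so $Q$ multiplies oscillations by at most $1-a/a'$. The chain rule gives the general case. □

### A dichotomy for attractor-free sets

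Call a bounded open set $N$ *expanding* if there is $T\ge1$ such that

$$\rho\big(\Phi_t(x)-\Phi_t(y)\big)\ge2\rho(x-y)\qquad\text{for }x,y\in N,\ T\le t\le T+1. \tag{5}$$

The following proposition replaces the structure theory of Hirsch (1999) and Benaïm (1997), where its content is essentially to be found.

**Proposition 3.4.** *Let $L$ be attractor-free.*

*(a) If $L$ meets $\mathcal E\setminus\mathcal E_{lu}$, then $L$ is a possibly degenerate ordered arc contained in $\mathcal E\setminus\mathcal E_{lu}$.*

*(b) Otherwise $L$ has an expanding neighbourhood.*

**Proof.** We begin with a version of an observation of Hirsch (1999, proposition 2.8):

$$\text{if }F(u)\gg0\text{ and some point of }L\text{ is }\ge u,\text{ then every point of }L\text{ is }\gg u. \tag{6}$$

Indeed, $\Phi_t(u)\gg u$ for small $t>0$, so $\Phi_t$ maps $V=\{x\in L:x\ge u\}$ into $\{x\in L:x\gg u\}$. By (T), $L=V=\Phi_t(V)$. The same statement holds with all inequalities reversed.

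In particular, at no point of $L$ is $F\gg0$ or $F\ll0$. So for $z\in L$ the vector $F(\Phi_t(z))/(D\Phi_t(z)\mathbf 1)$ has minimum $\le0$ and maximum $\ge0$, and its norm is at most its oscillation. Since $F(\Phi_t(z))=D\Phi_t(z)F(z)$, lemma 3.3 gives

$$|F(\Phi_t(z))|\le2\theta^{\lfloor t\rfloor}\,|D\Phi_t(z)\mathbf 1|\,|F(z)|\qquad(z\in L,\ t\ge0). \tag{7}$$

Both parts rest on this inequality.

*(a)* Let $L_0$ be the compact set $L\cap(\mathcal E\setminus\mathcal E_{lu})$, and let $q\in L_0$. As equilibria $p\ne q$ tend to $q$, every limit point of $(p-q)/|p-q|$ lies in $\ker DF(q)$. This kernel is $\{0\}$ or $\mathbb Rv(q)$, because $\lambda_1(q)\le0$. Hence

$$\text{every equilibrium }p\ne q\text{ close enough to }q\text{ satisfies }p\ll q\text{ or }p\gg q. \tag{8}$$

If such a $p$ belongs to $L$, it belongs to $L_0$. For suppose that $\lambda_1(p)>0$ and, say, $p\ll q$. For small $\varepsilon>0$, the point $u=p+\varepsilon v(p)$ satisfies $F(u)\gg0$ and $u\le q$. Then (6) gives $p\gg u$, which is false. It follows that $L_0$ has a compact neighbourhood $W$ in $L$ with $W\cap\mathcal E=L_0$.

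For $q\in L_0$ we have $D\Phi_t(q)v(q)\le v(q)$, so $|D\Phi_t(q)\mathbf 1|$ is bounded uniformly in $t\ge0$ and $q\in L_0$. By (7), we can fix a large $t$ and then shrink $W$ so that $|F(\Phi_t(z))|\le\frac12|F(z)|$ on $W$. The compact sets $V_\varepsilon=\{z\in W:|F(z)|\le\varepsilon\}$ decrease to $L_0$ as $\varepsilon\downarrow0$. For small $\varepsilon$, therefore, $\Phi_t$ maps $V_\varepsilon$ into the relative interior of $W$, and hence into that of $V_\varepsilon$. By (T), $L=V_\varepsilon$ for all small $\varepsilon$. Thus $L=L_0$.

Fix $q\in L$. The set of $p\in L$ with $p\le q$ or $p\ge q$ is closed. It is also open in $L$, by (8) and because distinct comparable equilibria are related by $\ll$. Since $L$ is connected, this set is all of $L$. So $L$ is totally ordered, and $\sigma$ maps it homeomorphically onto a compact interval. Let $h$ be the inverse map, and suppose that the interval is not a point. The difference quotients of $h$ at $s$ are non-negative and have coordinate sum 1, and their limit points lie in $\ker DF(h(s))$. By the Perron–Frobenius theorem they converge to $v(h(s))$. Hence $h'=v\circ h$, which is continuous and $\gg0$.

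*(b)* Let $z\in L$ and $w_t=D\Phi_t(z)\mathbf 1$. We claim that $w_t$ is unbounded. If it were bounded, (7) would show that the forward orbit of $z$ has finite length. The orbit would converge to an equilibrium $p\in L$, and $\lambda_1(p)>0$ by assumption. Let $\ell\gg0$ be the corresponding left eigenvector. Near $p$ we have $\ell^{\mathsf T}DF\ge\frac12\lambda_1(p)\ell^{\mathsf T}$. Since $\dot w_t=DF(\Phi_t(z))w_t$ and $w_t\gg0$, the quantity $\langle\ell,w_t\rangle$ would eventually grow exponentially. This proves the claim.

We have $w_{t+1}\ge a|w_t|\mathbf 1$, where $a>0$ is a lower bound for the entries of $D\Phi_1$ on $L$. So there is $t(z)\ge1$ with $D\Phi_{t(z)}(z)\mathbf 1\gg2\cdot\mathbf 1$. This inequality persists near $z$, so by compactness we may take all $t(z)$ at most some $t_*$. Concatenating such time intervals gives

$$D\Phi_t(z)\mathbf 1\ge c\,2^{\lfloor t/t_*\rfloor}\mathbf 1\qquad(z\in L,\ t\ge0)$$

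with $c>0$. Hence there are $T\ge1$ and $r>0$ such that $D\Phi_t(y)\mathbf 1\ge2\cdot\mathbf 1$ whenever $T\le t\le T+1$ and $\operatorname{dist}(y,L)\le2r$.

Let $t\in[T,T+1]$ and $\operatorname{dist}(y,L)\le r$. If $x\ge y+\varepsilon\mathbf 1$ with $0<\varepsilon\le r$, then $\Phi_t(x)\ge\Phi_t(y+\varepsilon\mathbf 1)\ge\Phi_t(y)+2\varepsilon\mathbf 1$. Thus, for every $x$,

$$\rho\big(\Phi_t(x)-\Phi_t(y)\big)\ge2\min\{\rho(x-y),r\}. \tag{9}$$

Consider the continuous function $g(x)=\max_{y\in L}\rho(x-y)$ on $L$. By (9), for $0<\varepsilon\le r$ the map $\Phi_T$ sends $\{g\ge\varepsilon\}$ into $\{g\ge2\varepsilon\}$. By (T), the set $\{g\ge\varepsilon\}$ is empty or equal to $L$. It is not $L$, because $g$ vanishes at any point of $L$ with smallest first coordinate. So $\rho(x-y)=0$ for all $x,y\in L$. On the open $r/2$-neighbourhood $N$ of $L$ we then have $\rho(x-y)<r$, and (9) becomes (5). □

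The next lemma is due to Jiang (1991). We prove it by the usual Lyapunov–Schmidt reduction.

**Lemma 3.5.** *If $F$ is real analytic, every ordered arc of equilibria is degenerate.*

**Proof.** Along a non-degenerate ordered arc of equilibria we have $DF(h)h'=0$ with $h'\gg0$, so $\lambda_1=0$. Every such arc therefore lies in the compact set $Z$ of accumulation points of $\{p\in\mathcal E:\lambda_1(p)=0\}$. Suppose that $Z$ is non-empty, and let $q$ maximize $\sigma$ on $Z$.

Let $\pi$ be the orthogonal projection onto the range of $DF(q)$, which is a hyperplane. The map $x\mapsto(\pi F(x),\sigma(x))$ has invertible derivative at $q$. So the zeros of $\pi F$ near $q$ form an analytic curve $h$, with $\sigma(h(s))=s$ and $h'(\sigma(q))=v(q)\gg0$. The zeros of the analytic map $F\circ h$ accumulate at $\sigma(q)$, so $F\circ h=0$. Thus $q$ is an interior point of an ordered arc of equilibria, which contradicts its maximality. □

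### Non-convergence to expanding sets

Reducing non-convergence to an estimate conditional on a late time is standard; see Pemantle (1990) and Benaïm and Faure (2012). The latter also play geometric expansion against the errors of successive time blocks, using the distance to an invariant manifold. We use a second sample path in place of the manifold. A related comparison of two trajectories, showing that the region where an algorithm gets stuck is thin, was made by Jin *et al* (2017) for perturbed gradient descent near a saddle point. The last step below is a moment argument of Paley–Zygmund type.

**Proposition 3.6.** *Let (1) be non-degenerate at $\Lambda$, and let $K$ be a non-empty compact invariant set with an expanding neighbourhood $N$. Then $P(\operatorname{dist}(x_n,K)\to0)=0$.*

**Proof.** Since $K\subset\Lambda$, we may replace $N$ by $N\cap\mathcal N$. Taking $x=y+\varepsilon\mathbf 1$ in (5) and letting $\varepsilon\downarrow0$ gives

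$$D\Phi_t(y)\mathbf 1\ge2\cdot\mathbf 1\qquad(y\in N,\ T\le t\le T+1). \tag{10}$$

Suppose that the proposition fails. Then there is $k_0$ such that $\gamma_k\le1$ for $k\ge k_0$ and the event

$$H=\{x_k\in N\text{ for all }k\ge k_0,\ \operatorname{dist}(x_k,K)\to0\}$$

has positive probability.

We shall choose, in this order, a small $\eta\in(0,\frac16)$, a large integer $J$ and a large starting index $n$. The letters $c,C$ denote positive constants that depend only on $F,N,T,\Gamma,b$, and not on these three choices.

*Step 1: the starting point.* Cut the indices after $k_0$ into consecutive blocks, closing each block as soon as the sum of its steps reaches $T$. Each block has duration in $[T,T+1]$. The sums of the $\gamma_k^2$ over the blocks are positive and tend to zero, so infinitely many of them are at least as large as all the later ones. Start at such a block, and denote it and its successors by $(n_i,n_{i+1}]$, $i\ge0$. Put

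$$n=n_0,\qquad\nu=n_J,\qquad s^2=\sum_{n_0<k\le n_1}\gamma_k^2 .$$

Then $\sum_{n_i<k\le n_{i+1}}\gamma_k^2\le s^2$ for every $i$. We can take $n$ arbitrarily large, and $s\to0$ as $n\to\infty$. We assume $0<s\le1$.

The points whose orbit stays in $N$ during $[0,J(T+1)]$ form an open neighbourhood $W$ of $K$. By Lévy's zero–one law, $P(H|\mathcal F_n)\to1$ almost surely on $H$. So for all large $n$ the event $\{x_n\in W,\ P(H|\mathcal F_n)\ge1-\eta\}$ has positive probability. Cover $W$ by countably many balls of radius $s^2$ centred in $W$. We obtain a deterministic point $z\in W$ and an event $\Omega_0\in\mathcal F_n$ of positive probability such that

$$|x_n-z|\le s^2\ \text{ on }\Omega_0,\qquad P(H|\Omega_0)\ge1-\eta .$$

From now on we work on $\Omega_0$, and $P$ and $E$ are conditional on $\Omega_0$. The $U_k$ with $k>n$ are still bounded martingale differences satisfying (2).

*Step 2: the linearized noise is of order $s$ and nearly parallel to $\mathbf 1$.* For $n\le k\le\nu$ define the deterministic quantities

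$$z_k=\Phi_{\tau_k-\tau_n}(z),\qquad w_k=D\Phi_{\tau_k-\tau_n}(z)\mathbf 1,\qquad A_k=D\Phi_{\tau_\nu-\tau_k}(z_k).$$

Then $A_kw_k=w_\nu$. By (10), $w_{n_i}\ge2^i\mathbf 1$ for $i\le J$. Hence $w_k\ge c2^i\mathbf 1$ for $k$ in block $i<J$. Put

$$\xi_k=\frac{A_kU_k}{w_\nu}=\frac{A_kU_k}{A_kw_k},\qquad M=\sum_{k=n+1}^{\nu}\gamma_k\xi_k,$$

and let $X$ be the first coordinate of $M$. The $\xi_k$ are martingale differences, so $EX=0$. For $k$ in block $i$ we have $\tau_\nu-\tau_k\ge J-1-i$. Lemma 3.3 with $D=N$ then gives

$$|\xi_k|\le C2^{-i},\qquad\operatorname{osc}\xi_k\le C2^{-i}\theta^{J-1-i}\le C\theta^J,$$

where we used $\theta\ge\frac12$. We deduce that

$$E(\operatorname{osc}M)^2\le CJ\theta^{2J}s^2,\qquad EX^4\le Cs^4,\qquad EX^2\ge cs^2. \tag{11}$$

The first bound follows from orthogonality of martingale increments, applied to each difference of two coordinates of $M$. The second follows from Azuma's inequality, since the squared bounds on the increments of $X$ sum to at most $C\sum_i4^{-i}s^2$.

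For the third, write the first coordinate of $\xi_k$ as $\langle\ell_k,U_k\rangle$. The vector $\ell_k$ is deterministic and $\langle\ell_k,w_k\rangle=1$. In block 0 we have $|w_k|\le C$, so $\|\ell_k\|\ge c$. Orthogonality and (2) give

$$EX^2\ge\sum_{n_0<k\le n_1}\gamma_k^2\,b^2\|\ell_k\|^2\,P(x_{k-1}\in N)\ge cs^2,$$

because $P(x_{k-1}\in N)\ge P(H)\ge\frac12$.

*Step 3: of two paths that stay in $N$, neither is far above the other.* Put $\delta_i=\delta(n_i,n_{i+1})$ and $\Delta=\sum_{i\ge0}(3/4)^i\delta_i$. Doob's inequality gives $E\delta_i\le Cs$, so $E\Delta\le C_1s$ for a constant $C_1$ of the same kind. Let

$$G=H\cap\{\Delta\le C_1s/\eta\}\cap\{\operatorname{osc}M\le\eta s\}.$$

By Markov's inequality and (11), $P(G)\ge1-3\eta$ once $J$ is large enough in terms of $\eta$.

Take any two outcomes in $G$, and mark the quantities attached to the second with a prime. Let $r_i=\rho(x_{n_i}-x'_{n_i})$. Both paths stay in $N$, whose forward orbit is bounded, so the truncation at 1 in lemma 3.1 can be dropped at the cost of a larger constant. Thus $x_{n_{i+1}}$ is within $C\delta_i$ of the image of $x_{n_i}$ under the flow over block $i$, and likewise for the second path. By (5),

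$$r_{i+1}\ge2r_i-C(\delta_i+\delta_i').$$

Divide by $2^{i+1}$ and sum over $i\ge J$. Since the sequence $r_i$ is bounded, we get

$$2^{-J}r_J\le C\sum_{i\ge J}2^{-i}(\delta_i+\delta'_i)\le C(2/3)^Js/\eta .$$

Now fix $J$, depending only on $\eta$ and the constants, so large that $P(G)\ge1-3\eta$ and the last bound is at most $\eta s$. As $w_\nu\ge2^J\mathbf 1$, we conclude that

$$\min\big((x_\nu-x'_\nu)/w_\nu\big)\le2^{-J}r_J\le\eta s. \tag{12}$$

*Step 4: linearization.* In this step $\eta$ and $J$ are fixed. The symbols $O$ and $o$ refer to $n\to\infty$, and are uniform in $z\in W$, in $k\in[n,\nu]$ and on $G$.

On $G$ we have $\delta(n,\nu)\le(4/3)^J\Delta=O(s)$. So $y_k=x_k-z_k$ is $O(s)$, by lemma 3.1. Since $DF$ is uniformly continuous on bounded sets,

$$F(x_k)-F(z_k)=DF(z_k)y_k+o(s),\qquad D\Phi_{\gamma_{k+1}}(z_k)=I+\gamma_{k+1}\big(DF(z_k)+o(1)\big).$$

Thus (3) becomes

$$y_{k+1}=D\Phi_{\gamma_{k+1}}(z_k)\,y_k+\gamma_{k+1}U_{k+1}+\gamma_{k+1}\,o(s)+O(\gamma_{k+1}^2).$$

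Multiply by $A_{k+1}=O(1)$, use $A_{k+1}D\Phi_{\gamma_{k+1}}(z_k)=A_k$, and sum over $n\le k<\nu$. The steps add up to at most $J(T+1)$, their squares add up to at most $Js^2$, and $|y_n|\le s^2$. Hence $y_\nu=\sum_k\gamma_kA_kU_k+o(s)$. Dividing by $w_\nu\ge\mathbf 1$, we can fix $n$ so large that

$$\big|(x_\nu-z_\nu)/w_\nu-M\big|\le\eta s\quad\text{on }G. \tag{13}$$

*Step 5: the contradiction.* For any two outcomes in $G$, (12) and (13) give $\min(M-M')\le3\eta s$. Therefore

$$X-X'\le\min(M-M')+\operatorname{osc}M+\operatorname{osc}M'\le5\eta s .$$

By symmetry, $|X-X'|\le5\eta s$ on $G\times G$. Now draw the two outcomes independently with law $P$. The complement of $G\times G$ has probability at most $6\eta$. By (11) and the Cauchy–Schwarz inequality,

$$2cs^2\le E(X-X')^2\le25\eta^2s^2+\sqrt{6\eta}\,\big(E(X-X')^4\big)^{1/2}\le\big(25\eta^2+C\sqrt\eta\big)s^2 .$$

Since $c$ and $C$ do not depend on $\eta$, this is false if $\eta$ was chosen small enough. □

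### Proof of theorem 2.1

Let $\mathcal D$ be the family of sets that have an expanding neighbourhood and are finite unions of closed balls with rational centres and radii. For $D\in\mathcal D$, let $K_D$ be the closure of the union of all invariant subsets of $D$. This is a compact invariant subset of $D$. Since $\mathcal D$ is countable, proposition 3.6 shows that, almost surely, $\{x_n\}$ converges to none of the non-empty sets $K_D$.

Consider a path that has this property, satisfies the conclusion of lemma 3.2, and does not tend to infinity. It is bounded, and its limit set $L$ is attractor-free. If $L$ had an expanding neighbourhood, then by compactness $L\subset D$ for some $D\in\mathcal D$. We would then have $L\subset K_D$ and $\operatorname{dist}(x_n,K_D)\to0$, which has been excluded.

By proposition 3.4, $L$ is therefore a possibly degenerate ordered arc contained in $\mathcal E\setminus\mathcal E_{lu}$. If $F$ is real analytic, lemma 3.5 shows that $L$ is a single point, and the bounded sequence $\{x_n\}$ converges to it. □

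## References

Benaïm M 1996 A dynamical system approach to stochastic approximations *SIAM J. Control Optim.* **34** 437–72

Benaïm M 1997 On invariant hypersurfaces of strongly monotone maps *J. Differ. Equ.* **137** 302–19

Benaïm M 1999 Dynamics of stochastic approximation algorithms *Séminaire de Probabilités XXXIII (Lecture Notes in Mathematics vol 1709)* (Berlin: Springer) pp 1–68

Benaïm M 2000 Convergence with probability one of stochastic approximation algorithms whose average is cooperative *Nonlinearity* **13** 601–16

Benaïm M and Faure M 2012 Stochastic approximation, cooperative dynamics and supermodular games *Ann. Appl. Probab.* **22** 2133–64 (arXiv:1001.4871)

Birkhoff G 1957 Extensions of Jentzsch's theorem *Trans. Am. Math. Soc.* **85** 219–27

Hirsch M W 1985 Systems of differential equations that are competitive or cooperative: II. Convergence almost everywhere *SIAM J. Math. Anal.* **16** 423–39

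Hirsch M W 1988 Systems of differential equations which are competitive or cooperative: III. Competing species *Nonlinearity* **1** 51–71

Hirsch M W 1999 Chain transitive sets for smooth strongly monotone dynamical systems *Dynam. Contin. Discrete Impuls. Syst.* **5** 529–43 (arXiv:1204.1703)

Hopf E 1963 An inequality for positive linear integral operators *J. Math. Mech.* **12** 683–92

Jiang J F 1991 Attractors for strongly monotone flows *J. Math. Anal. Appl.* **162** 210–22

Jin C, Ge R, Netrapalli P, Kakade S M and Jordan M I 2017 How to escape saddle points efficiently *Proc. 34th Int. Conf. on Machine Learning* (arXiv:1703.00887)

Pemantle R 1990 Nonconvergence to unstable points in urn models and stochastic approximations *Ann. Probab.* **18** 698–712

Raimond O and Tarrès P 2023 Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes *Preprint* arXiv:2311.02978

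Smith H L 1995 *Monotone Dynamical Systems (Mathematical Surveys and Monographs vol 41)* (Providence, RI: American Mathematical Society)

Tarrès P 2000 Pièges répulsifs *C. R. Acad. Sci. Paris Sér. I* **330** 125–30

Tereščák I 1996 Dynamics of $C^1$ smooth strongly monotone discrete-time dynamical systems *Preprint*
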